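# Efficient Schedules for Noise-Free Windowing

Claude

*Autonomous unpublished manuscript*

## Abstract

When training sets are random samples, doubling their size until the model converges costs only a constant factor more than knowing the right size. We ask what happens under *windowing*, which enlarges the training set with instances that the current model gets wrong. We assume noise-free data and induction time $n^c$ for a known $c\ge1$, and we judge each schedule by its worst case over consistent induction algorithms.

Let $T$ be the cost of the best schedule for the data set and model class at hand. Geometric schedules can cost $\exp(\Theta(T^{1/(c+1)}))$. Arithmetic schedules cost a polynomial in $T$. The reason is that if any schedule converges with $n$ instances, then adding one error at a time converges with $O(n^2)$ in expectation, and this exponent is tight. We give one fixed schedule that costs $O(T^{1+1/(c+1)})$, and a procedure with restarts that costs $O(T\log^{c+1}T)$. No deterministic procedure of the same kind improves either order, even by adapting to the accuracies it observes.

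## 1 Introduction

There are two familiar ways to avoid running an induction algorithm on a whole database. Progressive sampling runs it on a growing sequence of random samples. Windowing [14] also grows a training set, but draws the additions from the errors of the latest model. Either method needs a *schedule* that says how much to add between runs.

For random samples, Provost, Jensen and Oates [13] showed that a geometric schedule comes within a constant factor of an oracle that knows the smallest sufficient sample. Arithmetic schedules [10] can be far slower. Provost et al. expected their results to extend to other sampling methods, and singled out windowing for study.

Under windowing, however, the schedule affects what the sample contains. Ten errors of one model are different from one error of each of ten successive models. The oracle therefore knows a whole sequence of batch sizes. This raises three questions.

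1. How do geometric and arithmetic schedules compare with that oracle?
2. What is the best schedule that needs no knowledge of the problem?
3. Does it help to watch the learning curve, or to return to an earlier window?

We answer them for noise-free data, charging $n^c$ for induction on $n$ instances and nothing for finding errors. Both the oracle and the procedure must converge with probability at least $1/2$ for every consistent induction algorithm. Table 1 collects the results. The upper bounds hold problem by problem, with no further dependence on the database, the model class or the target accuracy.

| Procedure | Upper bound | Lower bound |
|---|---|---|
| Geometric | $\exp(O(T^{1/(c+1)}))$ | $\exp(\Omega(T^{1/(c+1)}))$ |
| Arithmetic | $O(T^{2+2/c})$ | $\Omega(T^{2+2/c}/\log^{c+1}T)$ |
| Best with a growing window | $O(T^{1+1/(c+1)})$ | not $o(T^{1+1/(c+1)})$ |
| Best with backtracking | $O(T\log^{c+1}T)$ | $\Omega(T\log^{c+1}T)$ |

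Table 1: Worst-case cost when the oracle's cost is at most $T$. Lower bounds are for deterministic procedures whose only feedback is accuracy.

Thus the worst-case ranking of the two classical schedules is reversed. Doubling remains useful, but the quantity to double is the time budget.

## 2 Windowing

A *problem* $P$ consists of a database $X$ of $N$ labeled instances, a finite class of models, and a tolerance $\epsilon\ge0$. The class contains a perfect model. A model has *converged* if it misclassifies at most $\epsilon N$ instances. Only the error sets of the models matter, and any family of subsets of $X$ that includes the empty set can occur.

A *window* is a finite list of instances. An induction algorithm is *consistent* if it always returns a model from the class that makes no error on its window. It may be randomized and may remember earlier calls.

A *schedule* is a list of batches $(u_i,w_i)$ with sizes $u_i+w_i\ge1$. It is executed as in Figure 1, with all draws made uniformly, independently and with replacement. Progressive sampling has $w_i=0$ throughout. Classical windowing has $u_i=0$ after the first round.

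> $W\leftarrow$ empty window; $M_0\leftarrow$ model induced from $W$
> **for** $i=1,2,\dots$, **until** the latest model has converged
> &emsp; append $u_i$ random instances of $X$ to $W$
> &emsp; append $w_i$ random errors of $M_{i-1}$ to $W$
> &emsp; $M_i\leftarrow$ model induced from $W$, at cost $|W|^c$

Figure 1: Windowing with a schedule

The exponent $c\ge1$ is fixed and known. Implied constants may depend on it, and on the parameters of a geometric or arithmetic schedule.

**Definition 1** *A finite schedule is* sufficient *for $P$ if, for every consistent algorithm, it reaches a converged model with probability at least $1/2$. Let $T^*(P)$ be the least total cost of a sufficient schedule, and $n^*(P)$ the least final window size of one.*

Some regularity is needed, since a single eccentric algorithm could reward one arbitrary sequence of batch sizes. Quantifying over consistent algorithms plays the role that well-behaved learning curves play in [13].

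A schedule of cost at most $T$ has final window at most $T^{1/c}$. Since its $i$th window has size at least $i$, its number of rounds is at most
$$\kappa(T)=((c+1)T)^{1/(c+1)}.$$

A *procedure* chooses its rounds deterministically from $N$, $\epsilon$ and the accuracies seen so far. A *growing* procedure always extends its latest window. A *backtracking* procedure may extend any earlier window, including the empty one, using errors of the model built on that window. For a given procedure, let $C(T)$ be the least budget within which it converges with probability at least $1/2$, for all problems with $T^*(P)\le T$ and all consistent algorithms.

A sequence of numbers *dominates* $(m_1,\dots,m_k)$ if it has a subsequence whose $i$th term is at least $m_i$ for each $i$. For schedules we use the same definition, comparing batches in both coordinates.

**Lemma 1** *A finite schedule $S'$ that dominates a sufficient schedule $S$ is sufficient.*

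**Proof:** Let rounds $j_1<\dots<j_k$ of $S'$ witness the domination, and let $A'$ be consistent. We define an algorithm $A$, to be run under $S$, that privately simulates $A'$ under $S'$.

It simulates through round $j_i-1$ and returns the current simulated model as $M_{i-1}$. It then uses the real batch $i$ as part of simulated batch $j_i$, and draws the rest privately. As $M_k$ it returns the model of simulated round $j_k$. If the simulation ever converges, it returns a perfect model.

The simulated window contains the real one, so $A$ is consistent. The simulation has the correct distribution, and $A$ converges only if the simulation does. □

## 3 How efficient are simple schedules?

### 3.1 Two elementary problems

Our lower bounds take $\epsilon=0$. Most also *pad* the database with instances that every model gets right. If the other instances form at most a fraction $1/(10Z)$ of $X$, then with probability at least $0.9$ the first $Z$ random instances are all padding. A run of cost at most $Z$ makes at most $Z$ draws.

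In $\mathrm{Blocks}(k)$, the nonempty error sets are $k$ disjoint blocks of size $e$. A schedule of $k$ single errors is sufficient, so $T^*\le k^{c+1}$. Consider the algorithm that returns the first block missed by the window, whenever there is one. If all random instances are padding, it needs $k$ rounds, however large the batches are.

In $\mathrm{Bulk}(n)$, the nonempty error sets are all $e$-subsets of a set of size $e+n$, where $e\ge2n$. An algorithm can avoid convergence exactly as long as the window holds at most $n$ distinct members of this set. Until then, each error drawn is new with probability at least $1/2$. The expected number of errors needed is thus at most $2(n+1)\le4n$. One batch of $8n$ errors is sufficient, and $T^*\le(8n)^c$.

### 3.2 Geometric schedules

Call a schedule *geometric* if its $i$th batch has size $\Theta(a^i)$ for some fixed $a>1$.

**Theorem 1** *Every geometric schedule has $C(T)\ge\exp(\Omega(T^{1/(c+1)}))$. If both $u_i$ and $w_i$ are $\Theta(a^i)$, then $C(T)=\exp(\Theta(T^{1/(c+1)}))$.*

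**Proof:** For the lower bound, use a padded $\mathrm{Blocks}(k)$ with $k=\lfloor T^{1/(c+1)}\rfloor$. For the upper bound, note that $u_i,w_i\ge T$ after $O(\log T)$ rounds. The next $\lceil\kappa(T)\rceil$ rounds dominate every schedule of cost at most $T$, and Lemma 1 applies. □

A superpolynomial gap already appears for thresholds. Let the error sets be $\{1,\dots,t\}$ for $0\le t\le N$. Each single error reduces $t$ at least to a uniform member of $\{0,\dots,t-1\}$. Hence $1+\ln N$ rounds suffice in expectation, and $T^*=O(\log^{c+1}N)$.

Now use classical windowing with geometric batch sizes $m_i$, and let the algorithm return the largest consistent $t$. Round $i$ leaves at least $\lfloor t/(4i^2m_i)\rfloor$ errors, except with probability at most $1/(4i^2)$. These probabilities sum to less than $1/2$, and $\prod_{j\le i}4j^2m_j=\exp(O(i^2))$. So with probability above $1/2$, convergence takes $\Omega(\sqrt{\log N})$ rounds and costs $\exp(\Omega(\sqrt{\log N}))$.

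### 3.3 One error at a time

The *unit schedule* adds one error per round and no random instances. It dominates no schedule that has a larger batch, so Lemma 1 does not help. Nevertheless it competes with every schedule, including plain random sampling.

**Theorem 2** *For every problem $P$ and every consistent algorithm, the unit schedule converges within $48\,n^*(P)^2$ rounds in expectation.*

The proof turns an algorithm that is slow under the unit schedule into one that is slow under a given sufficient schedule. It couples the two runs through Poisson processes, a device taken from the soft local times of Popov and Teixeira [12].

We also use Meyer's time-change theorem; see [4]. Suppose finitely many counting processes on a common filtration have no simultaneous jumps, and their compensators are continuous and tend to infinity. If each process is run on the clock given by its own compensator, the results are independent Poisson processes of rate one.

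**Proof:** Fix a consistent algorithm $A$ and a sufficient schedule $S$ with final window $n=n^*(P)$. We may assume $n\ge1$, since otherwise every model has converged.

Under the unit schedule $A$ takes at most $N$ rounds. Say that a round has *scale* $j$ if it draws from an error set with size in $[2^j,2^{j+1})$. Let $R_j$ count the rounds of scale $j$.

We construct a consistent algorithm $A^*$ and run it under $S$ repeated indefinitely. Call this the *real run*, and let $\nu$ be its number of draws up to convergence. Given the past, each repetition converges with probability at least $1/2$. Therefore
$$\mathbb E\nu^2\le n^2\sum_{g\ge0}(2g+1)2^{-g}=6n^2. \tag{1}$$

*Tapes.* Give each instance a tape, which is an interval carrying finitely many marks. To *write* on a set $E$, extend the tapes of its members at unit speed, with independent rate-one Poisson marks, until the first mark appears. The marked instance is uniform in $E$. The duration is an independent exponential variable with mean $1/|E|$.

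Conversely, $A^*$ can turn each real draw into a write by sampling its duration privately. If real draw $t$ comes from a set of size $e_t$, its duration is $\chi_t/e_t$, where $\chi_t$ is a fresh exponential variable of mean one. For a random instance, $e_t=N$.

*The algorithm.* For $j=\lfloor\log_2N\rfloor,\dots,1,0$, in that order, $A^*$ simulates a complete run of a fresh copy of $A$ under the unit schedule.

Simulation $j$ has its own tapes. They initially hold all real writes made so far, in order, and further real writes are appended as they occur. Each tape has a read head, which starts at the beginning. A simulated round with error set $E$ has two steps.

1. If the round has scale $j$, then $A^*$ keeps answering the real run with the current simulated model until the real window contains a member of $E$. This may require no answers at all.
2. The heads of all members of $E$ advance at unit speed until one meets a mark. That instance is the simulated draw. A head at the end of its tape extends the tape as it moves, with private rate-one marks.

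After the last simulation, $A^*$ returns a perfect model. Each of its earlier answers is an unconverged model with no error on the real window. So $A^*$ is consistent, and the real run ends exactly when the simulations do.

*Each simulation has the correct distribution.* Fix $j$, and condition on the private coins of that copy of $A$. Let time run during real writes and during head movements. At each moment, the set of tapes of simulation $j$ being extended is determined by the past. Real writes made before the simulation starts count as extensions. After it ends, imagine its tapes extended forever.

The compensator of the number of marks on a tape is the tape's length. By Meyer's theorem, the completed tapes are independent Poisson processes.

Step 1 moves no head, so the simulated run is a fixed function of these tapes. By memorylessness, given the simulated past, a round draws uniformly from $E$ and its step 2 has mean duration $1/|E|$. Let $D_j$ be the total duration of step 2 over the scale-$j$ rounds of simulation $j$. Then
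$$\mathbb ER_j\le2^{j+1}\,\mathbb ED_j. \tag{2}$$

*Bounding the duration.* Consider step 2 of a scale-$j$ round in simulation $j$. The set $E$ contains an instance $x$ of the real window, so the tape of $x$ carries a real mark. Since $A$ is consistent, $x$ is not in the simulated window, so its head has not yet met any mark. Private material is read as soon as it is created. Thus the head of $x$ travels over real writes throughout the step.

There are at most $\nu$ such instances $x$, and no head retraces its path. Also, every real draw up to the end of simulation $j$ came from a set of size at least $2^j$. Hence
$$D_j\le\nu\sum_{t\le\nu:\ e_t\ge2^j}\frac{\chi_t}{e_t}.$$
Since $\sum_{j\ge0:\,2^j\le e_t}2^{j+1}<4e_t$, inequality (2) gives
$$\mathbb E\sum_jR_j\le4\,\mathbb E\Big[\nu\sum_{t\le\nu}\chi_t\Big].$$

Whether draw $t$ takes place is decided before $\chi_t$ is sampled. Wald's second identity therefore gives $\mathbb E(\sum_{t\le\nu}\chi_t-\nu)^2=\mathbb E\nu\le\mathbb E\nu^2$. By Cauchy–Schwarz, $\mathbb E[\nu\sum_{t\le\nu}\chi_t]\le2\,\mathbb E\nu^2$. Now apply (1). □

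The exponent two is needed even against random sampling. Take $q$ disjoint *keys* of $q$ instances each, and a further set $J$ of $q^2$ instances. Let each nonempty error set be one key together with any subset of $J$. A random sample of size $\lceil2q\ln(2q)\rceil$ meets every key with probability at least $1/2$, so it is sufficient.

Now let the algorithm err on one unseen key and on every unseen member of $J$. Each of the first $q^2/5$ single errors hits a key with probability at most $2/q$. By Markov's inequality, the unit schedule converges in that time with probability at most $2/5$.

### 3.4 When can a batch not be split?

We next construct problems that demand a prescribed sequence of batch sizes. This is a partial converse to Lemma 1.

Suppose all imperfect models make the same number $e$ of errors. Then a procedure learns nothing before it converges. Its rounds form a rooted tree that depends only on $N$ and $e$. The root is the empty window, and each other node extends its parent by one batch. We call such a tree a *plan*. The plan of a growing procedure is a path.

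**Lemma 2** *Let $b\le B$ be positive integers and let $m_1,\dots,m_\ell$ be integers in $[b,B]$. Let $Q=\ell q$ for an integer $q>B/b$. Suppose $Z\ge\max(Q,10)$ and $b\ge Q\ln Z$. For every $N\ge300ZQ^2B$ there are a problem with $N$ instances and a deterministic, memoryless, consistent algorithm with the following properties.*

*(a) Every imperfect model makes exactly $(30Q-1)B$ errors.*

*(b) The schedule $(0,96m_1),\dots,(0,96m_\ell)$ is sufficient.*

*(c) Consider a plan with at most $Z$ draws and windows of size at most $B$, in which no path from the root has batch sizes dominating $(m_1,\dots,m_\ell)$. With probability at least $0.8$, the algorithm converges nowhere in the plan.*

**Proof:** Take $Q$ vertices $(i,p)$, with *level* $1\le i\le\ell$ and *index* $0\le p<q$. Note that $q\ge2$. For each unordered pair $\{v,v'\}$, including the loops $v=v'$, create a separate *region* of $30B$ instances. The rest of $X$ is padding. The *star* of $v$ is the union of its $Q$ regions.

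Put $r_i=24m_i/Q\le12B$. If $v$ has level $i$, call the region $\{v,v'\}$ *capped at $v$* when $v'\ne v$ has level at least $i$. The *models at $v$* err on the star of $v$ minus a subset $F$. Here $|F|=B$, and $F$ has at most $r_i$ members in each region capped at $v$. These models and a perfect one form the class, which gives (a).

Call $v$ *dead* if the window has more than $r_i$ distinct instances in some region capped at $v$, and *live* otherwise. No model at a dead vertex is consistent. If $v$ is live and $|W|\le B$, some model at $v$ is consistent: take for $F$ the part of $W$ in the star, and fill it up from the loop.

For (b), suppose that all levels below $i$ are dead before round $i$ and that the current model is imperfect. It is then at a vertex $v$ of level at least $i$. Each region of $v$ holds at least $29B$ of its fewer than $30QB$ errors. Until the batch has found more than $r_i$ distinct instances in a given region, each draw finds a new one there with probability at least $1/(2Q)$.

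A binomial variable with parameters $96m_i$ and $1/(2Q)$ has mean $2r_i$. By Chernoff's bound, it is at most $r_i$ with probability at most $\exp(-r_i/4)\le Z^{-6}$.

If every region of $v$ receives more than $r_i$ distinct instances, all of level $i$ dies. A vertex $v'\ne v$ dies through $\{v,v'\}$. If $v$ itself has level $i$, it dies through a region shared with another vertex of that level. The total failure probability is at most $\ell QZ^{-6}<1/2$. This proves (b).

For (c), define the algorithm as follows. Given $W$, it sets $p=\lfloor|W|/b\rfloor$ and returns a consistent model at the live vertex $(i,p)$ with least $i$. If there is none, or if $|W|>B$, it returns the perfect model.

For a node $z$ of the plan, let $p(z)$ be this index. Let $\lambda(z)-1$ be the length of the longest prefix of $(m_1,\dots,m_\ell)$ dominated by the path to $z$. Then $\lambda(z)\le\ell$, and $\lambda$ is nondecreasing along paths.

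Fix $z$, put $i=\lambda(z)$ and $v=(i,p(z))$, and fix a region $\{v,v'\}$ capped at $v$. Call an error draw on the path to $z$ *suspect* if its batch extends a node $y$ such that $\lambda(y)=i$ and $p(y)$ is the index of $v$ or of $v'$. The plan alone determines which draws are suspect.

Each such batch is smaller than $m_i$, because otherwise $\lambda(z)>i$. Each also starts from a window size in one of two intervals of length $b$. So there are at most $2(b+m_i)\le4m_i$ suspect draws.

Given the past, an error draw lands in a specified region with probability at most $2/Q$. The number of suspect draws that land in $\{v,v'\}$ is thus stochastically bounded by a binomial variable of mean $r_i/3$. It exceeds $r_i$ with probability at most $\exp(-r_i/3)\le Z^{-8}$. There are at most $ZQ$ choices of a non-root node and a region. With probability at least $0.8$, none of these events occurs and all random instances are padding.

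In that case we claim that the model at every node $z$ is imperfect and has level at most $\lambda(z)$. Assume this for the ancestors of $z$, and let $i,v,v'$ be as above. Only errors of models at $v$ or $v'$ can have entered $\{v,v'\}$. An ancestor $y$ with such a model has $i\le\lambda(y)\le\lambda(z)=i$, so those draws are suspect. Hence $v$ is live, and the claim holds at $z$. □

Call a schedule *arithmetic* if its batch sizes are bounded by a constant and every batch after the first includes an error.

**Theorem 3** *Every arithmetic schedule satisfies*
$$\Omega\big(T^{2+2/c}/\log^{c+1}T\big)\le C(T)\le O\big(T^{2+2/c}\big).$$

**Proof:** By Theorem 2 and Markov's inequality, $96\,n^*(P)^2$ single errors are sufficient. Since $n^*(P)\le T^{1/c}$, Lemma 1 gives the upper bound.

For the lower bound, apply Lemma 2 with $\ell=1$ and
$$m_1=b=\lfloor T^{1/c}/96\rfloor,\qquad B=Z=\lfloor b^2/(4\ln b)\rfloor,\qquad q=\lfloor B/b\rfloor+1.$$
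For large $T$ the hypotheses hold, $T^*\le T$, and no batch reaches $b$. So with probability at least $0.8$ the window must grow past $B$, at cost $\Omega(B^{c+1})$. □

## 4 Constructing an efficient schedule

Lemma 1 suggests looking for a cheap schedule that dominates every schedule the oracle might use. Let $\rho(t)$ be the largest power of two dividing $t$. This is the *ruler sequence* $1,2,1,4,1,2,1,8,\dots$. The next lemma is the standard argument behind universal trees of height two [7].

**Lemma 3** *(a) The sequence $2\rho(1),\dots,2\rho(s)$ dominates every sequence of positive integers with sum at most $s$. Also $\sum_{t\le2^{h+1}}\rho(t)=2^h(h+3)$.*

*(b) Let $J$ be a finite set of integers and let $\alpha,\beta>0$. Suppose a list of nonnegative numbers has, for each $j\in J$, at least $\alpha2^{-j}$ terms of size at least $\beta2^j$. Then its sum is at least $\alpha\beta|J|/2$.*

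**Proof:** For (a), assign consecutive intervals of lengths $m_1,m_2,\dots$ to the terms. An interval of length $m$ contains a multiple $t$ of the largest power of two not exceeding $m$, and then $2\rho(t)\ge m$. The formula for the sum follows by grouping equal values.

For (b), every term $y$ is at least $\sum_{j\in J:\,\beta2^j\le y}\beta2^{j-1}$. Sum this over the list. □

The ruler sequence economizes on instances. To economize on time, we use one more fact: a cheap schedule cannot have a large window while many rounds remain.

For $T\ge1$, define
$$H=\lfloor\log_2\kappa(T)\rfloor,\qquad s_h=(T/2^h)^{1/c},\qquad d_h=\lceil s_h/2^h\rceil.$$
The *sweep* $U(T)$ consists of stages $h=H,H-1,\dots,0$. Stage $h$ has $2^{h+1}$ rounds. Its $t$th round adds $2d_h\rho(t)$ random instances and equally many errors.

**Theorem 4** *Execute $U(1),U(2),U(4),\dots$ in turn.*

*(a) If the window is kept between sweeps, then $C(T)=O(T^{1+1/(c+1)})$.*

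*(b) If each sweep starts from the empty window, then $C(T)=O(T\log^{c+1}T)$.*

**Proof:** We first show that $U(T)$ dominates every schedule $S$ of cost at most $T$. Number the rounds of $S$ backward, starting from 1. Let group $h$ contain the rounds with numbers in $[2^h,2^{h+1})$. Only groups with $h\le H$ can be nonempty.

The last $2^h$ rounds together cost at most $T$, so the window at the end of group $h$ is at most $s_h$. The group therefore has at most $2^h$ batches, of total size at most $s_h$. Measured in units of $d_h$ and rounded up, their sizes sum to at most $2^{h+1}$. By Lemma 3(a), stage $h$ dominates group $h$.

Next we bound the size of a sweep. For $h\le H$ we have $2^{h(c+1)}\le(c+1)T\le2^cT$, so $2^h\le2s_h$. Stage $h$ thus adds
$$4d_h2^h(h+3)\le12(h+3)s_h$$
instances. The $s_h$ decrease geometrically in $h$, so stages $H$ through $h$ add $O((h+1)s_h)$ in all. In particular, $U(T)$ adds $O(T^{1/c})$ instances in $O(T^{1/(c+1)})$ rounds.

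Round $T$ up to a power of two. The same two bounds hold for all sweeps through $U(T)$ combined. Multiplying the number of rounds by the cost $O(T)$ of the last one gives (a).

Started from the empty window, $U(T)$ costs
$$\sum_{h=0}^H2^{h+1}\,O\big((h+1)^c\,T/2^h\big)=O\big(T(H+1)^{c+1}\big).$$
Given that the earlier sweeps failed, it converges with probability at least $1/2$ by Lemma 1. Summing over the sweeps gives (b). □

## 5 The limits of adaptive scheduling

The procedures of Theorem 4 use accuracy only to decide when to stop. We now show that closer attention to the learning curve cannot improve their orders.

### 5.1 Growing windows

**Theorem 5** *There is a constant $\eta_c>0$ such that every growing procedure satisfies*
$$\limsup_{T\to\infty}\ C(T)/T^{1+1/(c+1)}\ge\eta_c.$$

**Proof:** Put $\gamma=(c+2)/(c+1)$. Suppose $C(T)\le\eta T^\gamma$ for all $T\ge K$, where $\eta\le1$ and $K\ge8$ is a power of two.

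Consider $\mathrm{Blocks}(2i)$ for $K\le i\le K^2$ and $\mathrm{Bulk}(n)$ for $K\le n\le8K^4$, all with $e=16K^4$. Pad them to a common size, taking $Z$ above every budget used below. On all these problems the procedure follows one plan, with windows $n_1<n_2<\cdots$.

To succeed on $\mathrm{Blocks}(2i)$ it must complete $2i$ rounds within budget $(2i)^{(c+1)\gamma}$. Hence $i\,n_i^c\le(2i)^{c+2}$, which gives
$$n_i^c\le2^{c+2}i^{c+1}\quad\text{and}\quad n_i\le8i^2\qquad(K\le i\le K^2). \tag{3}$$
Some $i$ with $K\le i\le K^2/2$ has $n_{2i}\le16n_i$. Otherwise $\log_2K$ doublings would give $n_{K^2}>K^4n_K\ge8K^4$, contrary to (3).

Put $n=n_{2i}$. On $\mathrm{Bulk}(n)$ an algorithm can avoid convergence for the first $2i$ rounds. Therefore $i(n/16)^c\le\eta(8n)^{c\gamma}$, that is,
$$i\le\eta\,16^c\,8^{c\gamma}\,n^{c/(c+1)}.$$
By (3), $n^{c/(c+1)}\le8i$. So $\eta\ge16^{-c}8^{-c\gamma-1}$. □

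For an incremental algorithm the final window size is the more relevant cost. Under random sampling, arithmetic schedules suit this case well [10, 13]. Under windowing, the ruler sequence has the best worst-case guarantee.

**Theorem 6** *Let $n\ge2$. On every problem with $n^*(P)\le n$, the schedule $u_t=w_t=2\rho(t)$ has a sufficient prefix with window $O(n\log n)$. For every growing procedure, some such problem and consistent algorithm require a window of $\Omega(n\log n)$ for convergence with probability $1/2$.*

**Proof:** Lemmas 1 and 3(a) give the upper bound.

For the lower bound, take $L$ large and set $b=2^{6L}$, $B=Z=2^{8L}$ and $Q=2^{4L}$. For each $j=1,\dots,L$, apply Lemma 2 to the sequence of $2^{L-j}$ terms equal to $2^jb$. Use a common $N$, so that the procedure has a single plan. Each problem has $n^*\le96\cdot2^{7L}$. By Lemma 3(b), a path that dominates all $L$ sequences has window at least $L2^{7L}/2$, which is less than $B$. Lemma 2(c) completes the proof. □

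### 5.2 Backtracking

A backtracking procedure can try a different batch size on each branch. To defeat it, we mix batch sizes at random, so that no branch guesses enough of them.

**Theorem 7** *Every backtracking procedure has $C(T)=\Omega(T\log^{c+1}T)$.*

**Proof:** For a large integer $L$, set
$$\Lambda=2^{20L},\qquad B=2^{21L},\qquad Q=2^{11L},\qquad Z=\frac L4\Big(\frac{\Lambda L}{64}\Big)^c.$$
Fix $N\ge300ZQ^2B$. Take the plan that the procedure completes within budget $Z$ when it always observes $(30Q-1)B$ errors. This plan has at most $Z$ draws, and its windows are at most $Z^{1/c}\le B$.

*The problems.* Let $k$ be one of the $L$ powers of two with $2^{2L}<k\le2^{3L}$. Put $b=\lceil\Lambda k^{-1-1/c}\rceil$, so that $2^{14L}\le b\le2^{18L}$.

Form a random *head* from $g=2^L$ independent segments. Each segment chooses $j$ uniformly from $\{1,\dots,L\}$ and consists of $(k/g)2^{-j}$ terms equal to $2^jb$. Every segment has sum $\sigma=kb/g$, and the head has at most $k/2$ terms. Append terms equal to $b$ until the length is $\ell=2k$. At least $k$ terms are appended, and the whole sequence has sum at most $3kb$.

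All terms lie in $[b,B]$. Also $Q/\ell\ge2^{8L-1}>B/b$, $Z\ge Q$ and $b\ge Q\ln Z$. So Lemma 2 yields a problem with
$$T^*\le2k(288kb)^c\le2(576\Lambda)^c.$$

*Choosing the head.* Fix a path from the root to a leaf. Extend its list of batch sizes by infinitely many terms equal to $B$. Match the head to this list greedily, giving each term the next batch that is large enough. Each segment uses up a consecutive stretch of the list, including the batches it skips. Call the segment *cheap* if that stretch has sum at most $\sigma L/32$.

Condition on the earlier segments, and let $J$ be the set of choices $j$ that would make the next one cheap. The corresponding stretches all start at the same place. The longest therefore contains at least $(k/g)2^{-j}$ terms of size at least $2^jb$, for every $j\in J$. Lemma 3(b) gives $\sigma|J|/2\le\sigma L/32$. Thus the segment is cheap with conditional probability at most $1/16$.

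It follows that at least half of the segments are cheap with probability at most $2^g16^{-g/2}=2^{-g}$. There are at most $Z$ paths, and $Z2^{-g}<1$ for large $L$. So we may fix a head for which fewer than half of the segments are cheap on every path.

*Counting the cost.* Suppose the procedure converges on the resulting problem within budget $Z$, with probability at least $1/2$. By Lemma 2(c), some path dominates the whole sequence, so greedy matching succeeds on that path. When the head has been matched, the window is at least
$$\frac g2\cdot\frac{\sigma L}{32}=\frac{kbL}{64}\ge\frac{\Lambda L}{64}\,k^{-1/c}.$$
At least $k$ more rounds follow. The plan therefore has at least $k$ rounds that each cost at least $(\Lambda L/64)^c/k$.

If this held for all $L$ values of $k$, Lemma 3(b) would put the cost of the plan at $(L/2)(\Lambda L/64)^c=2Z$ or more, which is impossible. Hence $C(2(576\Lambda)^c)\ge Z$. Successive values of $\Lambda$ differ by a constant factor, so the bound holds for all large $T$. □

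### 5.3 Discarding instances freely

Finally, allow a procedure to train on any subset of its past draws, and to draw errors from any past model. It is still deterministic and still observes only accuracies. We do not know the optimal order in this setting, but a constant factor remains out of reach.

**Theorem 8** *Every such procedure has $C(T)=\Omega(T\log T)$.*

**Proof:** Put $\Lambda=2^{2L}$. For $k=2,4,\dots,2^L$, let $n=\lceil\Lambda k^{-1/c}\rceil\ge k$. Form a problem whose error sets are those of $\mathrm{Blocks}(k)$ together with those of a disjoint $\mathrm{Bulk}(n)$, with $e=2\Lambda$. Pad the $L$ problems to a common size, with $Z=L\Lambda^c$. Within budget $Z$, at most $Z$ draws are ever used for training.

A schedule of $2k$ batches of $\lceil8n/k\rceil$ errors is sufficient. Indeed, at most $k$ of its $2k+1$ models are blocks, and with probability at least $1/2$ at most $k$ are Bulk models. So $T^*\le2k(18n)^c\le2(36\Lambda)^c$.

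Let the algorithm return a Bulk model on training sets of size at most $n$. On larger sets it returns the first missed block, if any. When the random instances used are all padding, each block must be returned before it can be sampled. Convergence then requires $k$ calls that each cost at least $\Lambda^c/k$. The procedure makes the same calls on all $L$ problems until it converges. By Lemma 3(b), its budget is at least $L\Lambda^c/2$. □

## 6 Other related work

Windowing is due to Quinlan [14]. Wirth and Catlett [15] found experimentally that it often increases running time, and Fürnkranz [8] developed variants that remove instances from the window. Clarkson's algorithms for linear programming [6] rest on a similar use of violated constraints, with sample sizes tuned to the dimension.

The closest theory concerns learning from random counterexamples. Angluin and Dohrn [1] showed that a suitably designed learner needs $O(\log|\mathcal H|)$ counterexamples in expectation for a class $\mathcal H$. Chase, Freitag and Reyzin [5] obtained a bound in terms of Littlestone dimension. Braverman et al. [3] extended it to all symmetric counterexample generators. Głuch and Urbanke [9] use batches of counterexamples to reach error $\epsilon$ with $d\cdot\mathrm{polylog}(1/\epsilon)$ instances in VC dimension $d$. These methods choose which models to present, and their bounds depend on a parameter of the class. Our procedures cannot choose the models, and are compared with the best schedule for each problem.

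For an arbitrary consistent learner, Bhatia [2] bounds the number of random counterexamples by $O(\epsilon^{-1}\log(|\mathcal H|/\delta))$ at confidence $1-\delta$. This matches the usual *upper bound* for random sampling. Section 3.3 compares the numbers actually required on a given problem. By that measure, single counterexamples can be nearly quadratically worse than random instances, and are never more than quadratically worse.

Several of our tools are borrowed. Sequences that mix all scales are familiar from the restart strategy of Luby, Sinclair and Zuckerman [11] and from universal trees [7]. Restarted runs are independent, whereas each batch in a window affects the usefulness and the cost of later batches. Lemmas 1 and 2 connect windowing to this combinatorics. The Poisson coupling in Theorem 2 follows [12]; we add its use inside an induction algorithm and the accounting across scales.

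## 7 Conclusion

For noise-free windowing, judged by the worst consistent algorithm, the optimality of geometric sampling does not survive. Geometric schedules can be exponentially slower than the oracle, while arithmetic schedules are only polynomially slower. Sweeps attain the best possible order among deterministic procedures guided by accuracy, both with a growing window and with backtracking. In the second case, plain restarts are enough.

These are worst-case results, and we have not tested the schedules empirically. They also leave out noise and the cost of scanning for errors. Two questions remain within the model. One is whether randomizing the schedule can lower the exponent $1+1/(c+1)$ for growing windows. The other is whether free discarding can reduce the overhead from $\log^{c+1}T$ to the $\log T$ of Theorem 8.
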